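# How Much Overlap Does Collaborative Filtering Need? Exact Thresholds for Local Blind Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest-neighbor collaborative filtering predicts entry $(u,i)$ of an $m\times n$ matrix from a small window of the data: the rows observed in column $i$ and the columns observed in row $u$. Its guarantees under the latent variable model require typical rows to overlap, that is, $np^2\to\infty$, where $p$ is the sampling probability. We ask how small $p$ can be before this window stops determining the entry. If the rows have $r$ types and $m\le n$, consistent estimation from the window is possible exactly when $mp\min(1,np^2)^{r-1}\to\infty$. For square matrices this means $p\gg n^{-r/(2r-1)}$. The algorithm knows neither the latent function nor the noise law, while the lower bound applies to estimators that know both. For square matrices of rank $r$ with binary ratings, the exact threshold is $n^{-(4r-1)/(8r-3)}$, and it falls to $n^{-2r/(4r-1)}$ when the model is known. For Lipschitz latent functions and $p=n^{-1/2-\delta}$, Chebyshev weights achieve limiting error $O(\delta^2\log^2(1/\delta))$.

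**Index Terms:** Blind regression, collaborative filtering, latent variable model, sample complexity, method of moments.

## I. Introduction

Consider a matrix with entries $A(u,i)=f(x_u,y_i)$, where both the function $f$ and the features are hidden. Each entry is observed, with noise, with probability $p$. Li, Shah, Song and Yu [1] call the estimation of $A$ *blind regression*. They prove that user-user collaborative filtering is consistent when
$$p\gg\max\Big(\frac1m,\sqrt{\frac{\log m}{n}}\Big),$$
both for finitely many row types and for Lipschitz $f$. The second term ensures that two rows share enough observed columns to be compared.

To predict $A(u,i)$, their algorithm consults only the users who rated $i$, and compares them with $u$ only on the items that $u$ rated. We call any estimator restricted to these data *local*. Is the overlap condition a limitation of the averaging rule, or of the data that it reads?

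### A. Our Contributions

We determine the exact sampling thresholds of local estimation. For an $n\times n$ matrix, consistency is possible if and only if the ratio of $p$ to the following quantity diverges.

| Model | Model unknown | Model known |
|---|---|---|
| $r\ge2$ row types, additive noise | $n^{-r/(2r-1)}$ | $n^{-r/(2r-1)}$ |
| Rank $r$, binary ratings | $n^{-(4r-1)/(8r-3)}$ | $n^{-2r/(4r-1)}$ |

No logarithmic factors are lost. Every threshold is polynomially smaller than $n^{-1/2}$, so local prediction is possible even when almost all pairs of users have no item in common. The first line is the finite-types model of [1], and we prove it for all $m\le n$. For the Lipschitz model of [1], we bound the error that remains below $n^{-1/2}$ from both sides. Those two bounds do not match.

### B. Related Literature

*Collaborative Filtering.* Barman and Dabeer [2] show that one particular neighborhood rule fails for $p=n^{-\alpha}$, $\alpha>1/2$, in a block model with a growing number of clusters. The guarantee for two-sided nearest neighbors [3] also contains a term of order $1/(p\sqrt n)$. Our window is the one-hop enclosing subgraph that Zhang and Chen [4] feed to a graph neural network. To our knowledge, the thresholds above are new in both directions.

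*Spectral and Path Methods.* Estimators that read more of the matrix, such as singular value thresholding [5] and iterative collaborative filtering [6], handle bounded rank with $p$ close to $1/n$. Our thresholds therefore measure the cost of locality. We borrow from [6] the use of products along paths, and of interpolation when the spectrum is known. Paths also govern entry-specific estimation of rank-one matrices [7].

*Method of Moments.* A mixture with $r$ components is identified by groups of $2r-1$ samples from a common component, and smaller groups can fail [8], [9]. Our problem turns out to need only $r-1$ common ratings. The ideas of pooling many short samples through moments, and of using Chebyshev polynomials to do so, appear in [10], [11]. One of our lower bounds uses a theorem of Dudík and Schulman on subsequences [12].

### C. Organization of the Paper

Section II defines local estimation, and Section III gives the algorithms. Section IV states the results for additive noise, which Section V discusses. Section VI treats binary ratings. The theorems are proved in the Appendix.

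## II. Setup

### A. Our Model

Let $2\le m\le n$. Row features $x_u\sim\mu$ and column features $y_i\sim\nu$ are drawn independently, and $A(u,i)=f(x_u,y_i)$ with $|f|\le1$. Put $Z=A+N$, where the entries of $N$ are i.i.d. and centered, with variance $\sigma^2$ and sub-gaussian norm at most a fixed $K$. The *mask* reveals each entry of $Z$ independently with probability $p$. Features, noise and mask are independent.

We use two classes of models. The column space is arbitrary in both.

- **Finite types, $\mathcal T_r$.** The measure $\mu$ is supported on at most $r$ points. The noise law is unknown.
- **Lipschitz, $\mathcal L_d$.** The measure $\mu$ lives on $[0,1]^d$, and each $f(\cdot,y)$ is 1-Lipschitz in the supremum norm. The variance $\sigma^2$ is known.

Limits are taken as $m\to\infty$, with $n$ and $p$ depending on $m$. Constants $c,C>0$ may depend on $r,d,K$.

### B. Problem Statement: Local Blind Regression

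Fix $(u,i)$. Let $R$ be the set of rows $v\ne u$ observed in column $i$, and $I$ the set of columns $j\ne i$ observed in row $u$. The *window* consists of the observed entries in $(R\cup\{u\})\times(I\cup\{i\})$.

An estimator is *local* if each $\hat A(u,i)$ is a possibly randomized function of the mask and the values in the window of $(u,i)$. Both the algorithm analyzed in [1] and the variant used in its experiments are local. Write
$$\mathrm{MSE}(\hat A)=\frac1{mn}\mathbb E\|\hat A-A\|_F^2,\qquad \mathrm{MSE}^*(\mathcal C)=\inf_{\hat A\text{ local}}\ \sup_{\text{models in }\mathcal C}\mathrm{MSE}(\hat A).$$

**Problem 1.** For which $p$ does $\mathrm{MSE}^*(\mathcal C)\to0$?

The answers are expressed through
$$S_k=mp\,\min(1,np^2)^k .$$
For fixed $k$ and large $np$, this is the order of the expected number of rows in $R$ that share $k$ observed columns with $u$.

## III. Algorithm

### A. General Form

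Both algorithms take an overlap parameter $k\ge1$ and start in the same way.

1. Let $V$ be the set of rows in $R$ with at least $k$ observed entries in $I$.
2. For each $v\in V$, choose distinct such columns $j_1,\dots,j_k$ uniformly at random. Record the *sample*
$$Y_v=Z(v,i),\qquad X_{v,t}=\big(Z(u,j_t)-Z(v,j_t)\big)^2\quad(1\le t\le k).$$

We write $\langle\cdot\rangle$ for the average over $v\in V$, taken to be zero if $V$ is empty. Given the row features, $X_{v,1},\dots,X_{v,k}$ are independent with mean $D(x_v)+2\sigma^2$, where
$$D(x)=\|f(x,\cdot)-f(x_u,\cdot)\|_{L^2(\nu)}^2\in[0,4].$$
No single distance can be estimated from $k$ entries. However, products of the $X_{v,t}$ are unbiased for powers of their mean, and such products can be averaged over neighbors.

### B. Finite Types: Fitting Moments

Describe the types by $\theta=(w_l,a_l,b_l)_{l=1}^r$. Here $w_l$ stands for the mass of type $l$, $a_l$ for its value in column $i$, and $b_l$ for its value of $D+2\sigma^2$. Type 1 is the type of $u$. Let $\Theta_\varepsilon$ be the compact set on which $w$ is a probability vector and, for all $l$,
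$$w_1\ge\varepsilon,\quad |a_l|\le1,\quad 0\le b_l\le1/\varepsilon,\quad \varepsilon(a_l-a_1)^2\le b_l-b_1. \tag{1}$$
Define
$$P_t^\theta(s)=\sum_lw_lb_l^te^{sa_l},\qquad e_1(\theta)=\sum_lw_la_l,\qquad e_2(\theta)=\sum_lw_la_l^2+\frac{b_1}2 .$$

**Algorithm 1.** Take $k=r-1$ and compute $\hat P_t(s)=\langle e^{sY}X_1\cdots X_t\rangle$ for $0\le t\le k$. Minimize
$$J(\theta)=|\langle Y\rangle-e_1(\theta)|+|\langle Y^2\rangle-e_2(\theta)|+\sum_{t=1}^k\int_0^1\big|\hat P_tP_0^\theta-\hat P_0P_t^\theta\big|\,ds$$
over $\Theta_\varepsilon$, and output the coordinate $a_1$ of a minimizer.

The cross-multiplication in $J$ cancels the unknown moment generating function of the noise. The fit has $3r$ unknowns regardless of $m$ and $n$. We make no claim about its cost as $r$ grows.

### C. Lipschitz Functions: Chebyshev Weights

**Algorithm 2.** For $k\ge2$, set $q=\lfloor k/2\rfloor$ and $\rho=((d+2)\log k/q)^2$. With $T_q$ the Chebyshev polynomial, expand
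$$Q(D)=1+T_q(1+\rho-D/2)^2=\sum_{t\le k}c_tD^t .$$
Give row $v$ the weight $W_v=\sum_tc_t\prod_{s=1}^t(X_{v,s}-2\sigma^2)$. Output $\langle WY\rangle/\langle W\rangle$ clipped to $[-1,1]$, or $0$ if the denominator vanishes.

## IV. Main Results

### A. Theorem Statements

**Theorem 1 (Finite types).** Fix $r\ge2$. Then $\mathrm{MSE}^*(\mathcal T_r)\to0$ if and only if $S_{r-1}\to\infty$. More precisely:

(a) If $S_{r-1}\to\infty$ and $0<\varepsilon\le1/(4+2K^2)$ is fixed, Algorithm 1 has MSE at most $9r\varepsilon+o(1)$, uniformly over $\mathcal T_r$.

(b) There is a single triple $(f,\mu,\nu)$ with $r$ row types such that, for every noise law and every $p\le1/2$, every local estimator has MSE at least $c\exp(-CS_{r-1})$.

Part (b) includes noiseless data and estimators designed for this particular model.

**Theorem 2 (Lipschitz functions).** For $k\ge2$, Algorithm 2 satisfies, uniformly over $\mathcal L_d$,
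$$\mathrm{MSE}(\hat A)\le\frac{C\log^2k}{k^2}+\frac{(Ck)^k}{S_k}.$$
For $k\ge2$ and $p\le1/2$,
$$\mathrm{MSE}^*(\mathcal L_d)\ge\exp\big(-C\log^2k-2\cdot4^kS_k\big).$$
The lower bound uses only uniform features on $[0,1]$ and functions that are Lipschitz in both variables.

### B. Implications

**Corollary 1.** Local estimation with $r\ge2$ types is consistent exactly when
$$p\gg\max\big(m^{-1},\ (mn^{r-1})^{-1/(2r-1)}\big).$$

*Proof.* We have $S_{r-1}=\min(mp,\ mn^{r-1}p^{2r-1})$. ∎

For square matrices with two, three and four types, the thresholds are $n^{-2/3}$, $n^{-3/5}$ and $n^{-4/7}$.

**Corollary 2.** Let $m=n$ and $p=n^{-1/2-\delta}$ with $0<\delta\le1/20$ fixed. For all large $n$,
$$e^{-C\log^2(1/\delta)}\le\mathrm{MSE}^*(\mathcal L_d)\le C\delta^2\log^2(1/\delta).$$
At $p=n^{-1/2}$, we have $\mathrm{MSE}^*(\mathcal L_d)=O\big((\log\log n)^4/\log^2n\big)$.

*Proof.* Here $S_k=n^{1/2-(2k+1)\delta}$. Take $k=\lfloor1/(4\delta)\rfloor-1$ for the upper bound and $k=\lceil1/(4\delta)\rceil$ for the lower bound. For the last claim, take $k=\lfloor\log n/(4\log\log n)\rfloor$. ∎

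## V. Discussion

### A. Intuition

When $np^2$ is polynomially small, the observations in $R\times I$ typically form a forest of bounded trees. The number of trees with $k$ edges is at most of order $S_k$. Each threshold is the density at which sufficiently large trees first become plentiful.

Recovering the whole distribution of $D$ from its moments would take about $2r$ of them. We need half as many because the rating in column $i$ sorts the types into groups. To mistake the value $a$ for $a'$, a competing model must imitate the distance moments of both groups, and the two groups share a budget of $r$ types. Theorem 1(b) shows that nothing else in the window helps in the worst case, including comparisons among the neighbors themselves.

### B. Future Work

The gap in Corollary 2 remains open. So does the exact finite-types threshold for $m>n$, where comparisons between columns are more plentiful than comparisons between rows.

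## VI. Extending Beyond Additive Noise to Binary Ratings

Let $\mathcal B_r$ be the class in which $f$ has rank at most $r$ and, given the features, the ratings $Z(u,i)\in\{-1,1\}$ are independent with means $A(u,i)$. Squared differences no longer estimate distances, because the noise variance depends on the entry. Paths take over the role of common ratings.

**Theorem 3 (Rank $r$).** Let $m=n$ and fix $r\ge1$.

(a) $\mathrm{MSE}^*(\mathcal B_r)\to0$ if and only if $S_{4r-2}\to\infty$, that is, $p\gg n^{-(4r-1)/(8r-3)}$.

(b) Every fixed model in $\mathcal B_r$ admits a consistent local estimator, allowed to depend on that model, if and only if $S_{2r-1}\to\infty$, that is, $p\gg n^{-2r/(4r-1)}$.

Ignorance of the model thus doubles the required tree size here, although it leaves the threshold of Theorem 1 unchanged.

## Appendix A. Two Lemmas on the Mask

Fix $(u,i)$, and let $\mathbb E_0$ denote expectation given $x_u,y_i$. Conditionally on the mask and the chosen columns, all samples from Section III-A have the same law, which does not depend on this conditioning.

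**Lemma 1.** If $h$ is a function of one sample with $\mathbb E_0h^2\le B$, then
$$\mathbb E_0(\langle h\rangle-\mathbb E_0h)^2\le B(Ck)^k/S_k .$$

*Proof.* Given $I$ and $V$, the chosen tuples are independent and uniform among ordered $k$-tuples of distinct elements of $I$. Two tuples meet with probability at most $k^2/|I|$, and samples with disjoint tuples are independent. The conditional mean squared error is therefore at most
$$B\min\big(1,\ 1/|V|+k^2/|I|\big).$$

We may assume $S_k\ge8k$, since otherwise the bound $B$ suffices. Then $np\ge8k$, and Chebyshev's inequality gives $\mathbb P(|I|<np/4)\le8/(np)$.

If $|I|\ge np/4$, split $I$ into $k$ parts of size at least $np/(8k)$. A row belongs to $V$ if it is observed in column $i$ and in every part. So, given $I$, the size of $V$ is $\mathrm{Binomial}(m-1,\pi)$ with
$$\pi\ge p\big(\min(1,np^2)/(16k)\big)^k .$$
Now use $\min(1,1/|V|)\le2/(1+|V|)$, the bound $\mathbb E[(1+|V|)^{-1}\mid I]\le1/(m\pi)$, and $np\ge S_k$. The total is at most $B\,(8+4k^2+2(16k)^k)/S_k$. ∎

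Let $\mathcal G$ be the bipartite graph on $R\cup I$ whose edges are the observed entries of $R\times I$. Let $\mathcal E_k$ be the event that $(u,i)$ is unobserved and every component of $\mathcal G$ is a tree with at most $k-1$ edges.

**Lemma 2.** If $k\ge1$ and $p\le1/2$, then $\mathbb P(\mathcal E_k)\ge\frac1{2k}\exp(-2\cdot4^kS_k)$.

*Proof.* The entry $(u,i)$ is unobserved with probability at least $1/2$, independently of $\mathcal G$. If $np^2>1$, it suffices that $R$ be empty, which has probability at least $e^{-2mp}$.

Suppose $np^2\le1$. It suffices to exclude trees with $k$ edges and cycles of length at most $k$. A tree can be rooted at a row, and has at most $4^k$ rooted shapes and $mn^k$ labelings. Its presence requires $2k+1$ observations, including those that put its vertices in $R\cup I$. The expected number of such trees is thus at most $4^kS_k$.

The expected number of cycles of length $2t$ is at most $(mnp^4)^t/(2t)\le1/(2t)$. Over $2\le t\le k/2$ these sum to at most $\frac12\log k$.

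By Harris's inequality [13], the probability that several decreasing events all occur is at least the product of their probabilities. Apply this to the absence of each configuration, using $1-z\ge e^{-2z}$ for $0\le z\le1/2$. ∎

A *scenario* is a model together with values of $x_u,y_i$. Suppose two scenarios, with targets $a$ and $a'$, give the window the same law for every mask in $\mathcal E_k$. Then the two conditional mean squared errors of any local estimator sum to at least
$$\tfrac12(a-a')^2\,\mathbb P(\mathcal E_k). \tag{2}$$
Under additive noise it suffices to compare noiseless windows. Components of $\mathcal G$, with their entries in row $u$ and column $i$, are independent in a scenario and can be compared one at a time.

If $S_k\not\to\infty$, then along a subsequence $S_k$ is bounded and $p\le1/2$. By Lemma 2, $\mathbb P(\mathcal E_k)$ stays bounded away from zero along it.

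## Appendix B. Proof of Theorem 1

### A. Identifying the Entry

Let $\Delta(\theta,\theta')$ be $J(\theta')$ with $\langle Y\rangle,\langle Y^2\rangle,\hat P_t$ replaced by $e_1(\theta),e_2(\theta),P_t^\theta$.

**Lemma 3.** If $\theta,\theta'\in\Theta_\varepsilon$ and $\Delta(\theta,\theta')=0$, then $a_1=a_1'$.

*Proof.* **Step 1.** Write $P_t,P_t'$ for the two families, and put $F=P_0'/P_0$. By analyticity, $P_t'=FP_t$ on $\mathbb R$ for $0\le t\le r-1$.

Choose a polynomial $g$ of degree at most $r-1$ with $g(b_1)=1$ that vanishes at every $b_l\ne b_1$. By (1), $b_l=b_1$ implies $a_l=a_1$. Hence, for some $\bar w\ge w_1>0$,
$$F(s)\,\bar we^{sa_1}=\sum_lw_l'g(b_l')e^{sa_l'} .$$
So $F$ is a finite linear combination of real exponentials. By symmetry, so is $1/F$.

In a product of two such sums, the largest exponents add, and so do the smallest. As this product equals 1, $F$ has a single term. Since $F(0)=1$ and its derivative at zero is $e_1(\theta')-e_1(\theta)=0$, we get $F=1$.

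Thus $P_t=P_t'$ for $t\le r-1$. In particular $\sum w_la_l^2=\sum w_l'a_l'^2$, and the equality of $e_2$ gives $b_1=b_1'$.

**Step 2.** For a real number $z$, define the signed measure
$$\eta_z=\sum_{l:\,a_l=z}w_l\delta_{b_l}-\sum_{l:\,a_l'=z}w_l'\delta_{b_l'} .$$
Exponentials are linearly independent, so $\eta_z$ annihilates all polynomials of degree at most $r-1$. By interpolation, it is either zero or has at least $r+1$ atoms.

Suppose $a_1\ne a_1'$. Then (1) gives $\eta_{a_1}(\{b_1\})>0>\eta_{a_1'}(\{b_1\})$. These two measures therefore have at least $2r+2$ atoms in total. They are built from disjoint subsets of the $2r$ available terms, which is a contradiction. ∎

### B. Proof of Part (a)

Let $\theta$ be the true parameter, padded if necessary with zero-weight copies of type 1. We have $b_l\le4+2K^2$ and $\mathbb P(w_1<\varepsilon)\le r\varepsilon$. Given $x_u$, the mean of $(a_l-a_1)^2$ over $y_i$ is $b_l-b_1$. Markov's inequality then gives $\mathbb P(\theta\notin\Theta_\varepsilon)\le2r\varepsilon$.

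With $\Lambda(s)=\mathbb Ee^{sN(1,1)}\ge1$, conditional independence gives
$$\mathbb E_0Y=e_1(\theta),\qquad \mathbb E_0Y^2=e_2(\theta),\qquad \mathbb E_0[e^{sY}X_1\cdots X_t]=\Lambda(s)P_t^\theta(s).$$
Put
$$\Xi=|\langle Y\rangle-e_1(\theta)|+|\langle Y^2\rangle-e_2(\theta)|+\sum_{t=0}^{r-1}\int_0^1|\hat P_t-\Lambda P_t^\theta|\,ds .$$
The second moments of these statistics are bounded in terms of $r$ and $K$. Lemma 1 gives $\mathbb E_0\Xi\le C/\sqrt{S_{r-1}}$.

Let $\hat\theta$ be the minimizer. The functions $P_t^{\theta'}$ are uniformly bounded on $[0,1]$ for $\theta'\in\Theta_\varepsilon$, and $\Lambda\ge1$. So when $\theta\in\Theta_\varepsilon$,
$$\Delta(\theta,\hat\theta)\le J(\hat\theta)+C_\varepsilon\Xi\le J(\theta)+C_\varepsilon\Xi\le2C_\varepsilon\Xi .$$
By Lemma 3, continuity and compactness, there is $\gamma=\gamma(r,\varepsilon)>0$ such that $\Delta\le\gamma$ implies $|a_1-a_1'|\le\varepsilon$ on $\Theta_\varepsilon^2$. The squared error never exceeds 4, so
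$$\mathrm{MSE}\le\varepsilon^2+8r\varepsilon+4\,\mathbb P(2C_\varepsilon\Xi>\gamma)\le9r\varepsilon+o(1).\qquad∎$$

### C. Proof of Part (b)

**Step 1: The model.** Put $k=r-1$. Type $a\in\{0,\dots,k\}$ has mass $w_a=1/k$, except that $w_0=w_k=1/(2k)$. Set $\tau_a=(1-\cos(\pi a/k))/2$. Then
$$\sum_aw_a(-1)^ag(\tau_a)=0\quad\text{for every polynomial }g\text{ of degree at most }k-1. \tag{3}$$
Indeed, $g(\tau_a)$ is a combination of the functions $\cos(\pi ta/k)$ with $0\le t<k$, and $\sum_{a=0}^{2k-1}(-1)^a\cos(\pi ta/k)=0$.

A column feature consists of three fair signs $s_*,s_+,s_-$ and bits $B(a)\sim\mathrm{Bernoulli}(\tau_a)$, all independent. Define
$$f(a,y)=\begin{cases}s_*&\text{if }B(a)=0,\\ s_+&\text{if }B(a)=1\text{ and }a\text{ is even},\\ s_-&\text{if }B(a)=1\text{ and }a\text{ is odd}.\end{cases}$$
Type 0 always reports $s_*$.

Let $y^\pm$ be the feature with $s_*=s_+=\pm1$, $s_-=\mp1$, and $B(a)=1$ for all $a\ge1$. Both have positive probability, and $f(a,y^\pm)=\pm(-1)^a$. We compare the scenarios $(x_u,y_i)=(0,y^\pm)$, whose targets are $\pm1$.

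**Step 2: A symmetry.** Consider a component of $\mathcal G$ with at most $k-1$ edges. Put $\chi_v=(-1)^{x_v}$ for its rows, and $B_{vj}=B^j(x_v)$ for its edges, where $B^j$ denotes the bits of column $j$. We claim that $(\chi,B)$ and $(-\chi,B)$ have the same law.

As all variables are binary, it suffices to prove
$$\mathbb E\Big[\prod_{v\in U}\chi_v\prod_{(v,j)\in E}B_{vj}\Big]=0 \tag{4}$$
for every row set $U$ of odd size and every edge set $E$ of the component.

Let $\kappa_t(\tau)$ be the $t$-th cumulant of a $\mathrm{Bernoulli}(\tau)$ variable. It is a polynomial of degree at most $t$, and for $t\ge2$ it vanishes at $0$ and $1$. Condition on the row types, and expand each column's factor by the moment-cumulant formula. This gives a sum over partitions of that column's neighbors in $E$. A block of size $t$ contributes $\kappa_t(\tau_a)$ if all its rows have the same type $a$, and contributes zero otherwise.

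Fix a partition for every column, and merge overlapping blocks into clusters of rows. Rows in no block form singleton clusters. The expectation over types factorizes over the clusters. Some cluster meets $U$ in an odd number of rows. If it has $\alpha$ rows, its factor is
$$\sum_aw_a^\alpha(-1)^ag(\tau_a),\qquad\deg g\le|E|\le k-1 .$$
For $\alpha=1$ this vanishes by (3). For $\alpha\ge2$ the cluster contains a block of size at least two, so $g(0)=g(1)=0$. The two end types then contribute nothing, and we may replace $w_a^\alpha$ by $k^{1-\alpha}w_a$. Again (3) applies, which proves (4).

**Step 3: Conclusion.** In the two scenarios, $A(u,j)=s_*^j$ and $A(v,i)=\pm\chi_v$. The entry $A(v,j)$ equals $s^j_{\chi_v}$ if $B_{vj}=1$, and equals $s_*^j$ otherwise.

Negate every $\chi_v$, and exchange $s_+^j$ with $s_-^j$ in every column. By Step 2 and the independence of the signs, this preserves the joint law. It turns the window of one scenario into that of the other. Now (2) and Lemma 2 prove (b). Since $\varepsilon$ in (a) is arbitrary, the two parts give the stated equivalence. ∎

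## Appendix C. Proof of Theorem 2

### A. Upper Bound

We may assume $\rho\le1$, since otherwise the bound is trivial. Put
$$g_0=\mathbb E_0W=\int Q(D)\,d\mu\ge1,\qquad g_1=\mathbb E_0[WY]=\int Q(D(x))f(x,y_i)\,d\mu(x).$$

**Step 1: Bias.** On $[2\rho,4]$ we have $Q\le2$. On $[0,\rho]$, the inequality $T_q(z)\ge\frac12(z+\sqrt{z^2-1})^q$ for $z\ge1$ gives
$$Q\ge\tfrac14(1+\sqrt\rho)^{2q}\ge\tfrac14e^{q\sqrt\rho}=\tfrac14k^{d+2}.$$
Partition the cube into $k^d$ cells of side $1/k\le\sqrt\rho$. If $x_u$ lies in cell $\Gamma$, then $g_0\ge k^{d+2}\mu(\Gamma)/4$. Summing over cells gives $\mathbb E[1/g_0]\le4/k^2$. Since $Q(D)$ does not depend on $y_i$, Jensen's inequality yields
$$\mathbb E\Big(\frac{g_1}{g_0}-A(u,i)\Big)^2\le\mathbb E\,\frac{\int Q(D)D\,d\mu}{g_0}\le2\rho+\mathbb E\frac8{g_0}\le\frac{C\log^2k}{k^2}.$$

**Step 2: Variance.** The absolute coefficients of $T_q$ sum to at most $3^q$, so $\sum|c_t|\le1+9^k$. Conditional independence then gives $\mathbb E_0W^2+\mathbb E_0(WY)^2\le C^k$. Moreover,
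$$|\hat A(u,i)-g_1/g_0|\le4\big(|\langle W\rangle-g_0|+|\langle WY\rangle-g_1|\big).$$
If $|\langle W\rangle-g_0|\ge1/2$, this follows from clipping. Otherwise it follows from $\langle W\rangle\ge1/2$ and $|g_1|\le g_0$. Lemma 1 finishes the proof. ∎

### B. Lower Bound

Dudík and Schulman [12] show that there are two distinct binary words of equal length at most $\exp(C\log^2k)$ in which every word of length at most $k$ occurs equally often as a subsequence. Deleting a common first letter preserves this property, by induction on the length of the subsequence. We may therefore take such words $w,w'\in\{\mathsf R,\mathsf C\}^\ell$, with $w$ starting with $\mathsf R$ and $w'$ with $\mathsf C$.

Form the two words $\overleftarrow{w'}w$ and $\overleftarrow ww'$, where the arrow denotes reversal. Each defines a model, as follows. Split the row space $[0,1]$ into equal intervals, one for each position holding $\mathsf R$. Split the column space likewise for $\mathsf C$. Let $\psi,\tilde\psi$ be the distances to the nearest interval endpoint in the two spaces. With uniform features, set
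$$f(x,y)=\psi(x)\tilde\psi(y)\operatorname{sign}\big(\mathrm{pos}(x)-\mathrm{pos}(y)\big).$$
This function is 1-Lipschitz.

Place $x_u,y_i$ in the intervals of the two middle letters, at the same offsets in both models. The targets are $\pm\psi(x_u)\tilde\psi(y_i)$. Offsets are independent of positions and have the same law in both models, so only the signs need comparing.

In both models, $A(v,i)>0$ exactly when $v$ falls in the right half of the word, and $A(u,j)>0$ exactly when $j$ falls in the left half. The signs in a component are thus determined by the half containing each vertex and by the order of the positions, with ties allowed.

A component with at most $k$ vertices realizes a given such arrangement in a number of ways equal to a product of two subsequence counts, one for each half. Both subsequences have length at most $k$, so the two models agree on $\mathcal E_k$.

Every interval has length at least $1/(2\ell)$. Integrating (2) over the offsets shows that one of the models has MSE at least $c\ell^{-6}\mathbb P(\mathcal E_k)$. Apply Lemma 2. ∎

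## Appendix D. Proof of Theorem 3

### A. Path Moments

Write the singular value decomposition as $f=\sum_{l\le r}\lambda_l\phi_l\otimes\psi_l$, where $0\le\lambda_l\le1$ and unused terms are zero. Put $\alpha_l=\phi_l(x_u)$ and $\beta_l=\psi_l(y_i)$, and define
$$M_t=\sum_l\lambda_l^{2t+1}\alpha_l\beta_l,\qquad M_t^u=\sum_l\lambda_l^{2t+2}\alpha_l^2,\qquad M_t^i=\sum_l\lambda_l^{2t+2}\beta_l^2 .$$
The target is $M_0$.

Take a path in $\mathcal G$ with at least one edge. Join each end to $u$ if it is a column, or to $i$ if it is a row, and multiply all the ratings along the result. By orthonormality, the conditional mean of this product is:

- $M_t$, if the path has $2t-1$ edges;
- $M_t^u$, if it has $2t$ edges and ends in columns;
- $M_t^i$, if it has $2t$ edges and ends in rows.

**Lemma 4.** Suppose $S_k\to\infty$. Fix a finite list of paths, each with at most $k$ edges and a prescribed starting side. With probability tending to one, $\mathcal G$ contains vertex-disjoint copies of them all.

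*Proof.* By monotonicity, assume $np^2\le1$. Reserve disjoint sets of $\Theta(n)$ rows or columns for all positions of all paths. With high probability, each contains $\Theta(np)$ vertices of $\mathcal G$.

If $s$ vertices are reachable at one position, each candidate at the next is adjacent to one of them independently, with probability at least $\frac12\min(1,sp)$. By induction and Chebyshev's inequality, with high probability at least a constant times $np(np^2)^t=S_t$ vertices are reachable after $t\le k$ steps. ∎

Choose the paths using the mask alone. Their products are then conditionally independent and bounded. So when $S_k\to\infty$, every moment belonging to a path with at most $k$ edges can be estimated consistently, uniformly over $\mathcal B_r$.

We also use a standard fact about divided differences. For distinct positive $z_1,\dots,z_L$, put $\omega_l=1/\prod_{l'\ne l}(z_l-z_{l'})$. The signed measures on these points that annihilate polynomials of degree at most $L-2$ are exactly the multiples of $\sum\omega_l\delta_{z_l}$. The signs of $\omega_l$ alternate when the points are ordered, and
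$$\Big|\sum_l\omega_l/z_l\Big|=\prod_l z_l^{-1}\ne0. \tag{5}$$

### B. Upper Bounds

For (b), interpolate $1/z$ at the nonzero values $\lambda_l^2$ by a polynomial of degree at most $r-1$. This writes $M_0$ as a known linear combination of $M_1,\dots,M_r$. These need paths with at most $2r-1$ edges. Clip the resulting estimate to $[-1,1]$.

For (a), we use the following lemma.

**Lemma 5.** The values $M_t,M_t^u,M_t^i$ for $1\le t\le2r-1$ determine $M_0$.

*Proof.* Take two parameter sets with the same values, and write $z=\lambda^2$. The difference of their measures $\sum\lambda_l^3\alpha_l\beta_l\delta_{z_l}$ annihilates polynomials of degree at most $2r-2$. If it is zero, integrating $1/z$ over $z>0$ shows that the targets agree.

Otherwise it has $2r$ atoms, so the $2r$ pooled values $z_l$ are distinct and positive. Applying the fact above to each of the three moment sequences gives, for all $2r$ terms,
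$$|\lambda_l^3\alpha_l\beta_l|=c_1|\omega_l|,\qquad z_l^2\alpha_l^2=c_2|\omega_l|,\qquad z_l^2\beta_l^2=c_3|\omega_l|,$$
with $c_1>0$. Hence $z_l=c_2c_3/c_1^2$ for every $l$, contradicting distinctness. ∎

These moments need paths with at most $4r-2$ edges. Fit them by least squares over $(\lambda,\alpha,\beta)\in[0,1]^r\times[-1/\varepsilon,1/\varepsilon]^{2r}$, and output the fitted $M_0$, clipped to $[-1,1]$.

The true parameter lies in this box with probability at least $1-2r\varepsilon^2$. By Lemma 5 and compactness, $M_0$ is a uniformly continuous function of the moments on the box. The worst-case MSE is therefore at most $8r\varepsilon^2+o(1)$, and $\varepsilon$ is arbitrary.

### C. Lower Bounds

**Lemma 6.** Fix $k$, positive $\lambda_1,\dots,\lambda_r$, and a finite subset of $\mathbb R^r$. For all small $\gamma>0$, there is a model in $\mathcal B_r$ with $f(x,y)=\gamma\sum\lambda_lx_ly_l$ such that:

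1. both feature laws give positive mass to every point of the subset;
2. given $x_u=\alpha$, $y_i=\beta$ and a mask in $\mathcal E_k$, the law of the window depends only on $\gamma$ and on the moments of $(\lambda,\alpha,\beta)$ belonging to paths with at most $k-1$ edges.

*Proof.* Let $\Phi(x)$ list the monomials of degrees $1$ through $k$. Its standard Gaussian mean is an interior point of the convex hull of $\Phi(\mathbb R^r)$. Otherwise a supporting hyperplane would give a nonconstant polynomial that is almost surely constant.

We can therefore put small masses on the prescribed points and complete them to a finitely supported law with Gaussian moments through degree $k$. Use this law for both features, and take $\gamma$ small enough that $|f|\le1$.

The law of the binary window is determined by the means of products over sets of its entries. Such a mean is the expectation of a polynomial of degree at most $k$ in each feature of $R\cup I$. We may thus treat those features as standard Gaussian.

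By Wick's formula, the mean is a sum over pairings of the chosen entries at each vertex of $\mathcal G$. A pairing joins the entries into trails. Since $\mathcal G$ is a forest, and each of its vertices is joined to just one of $u,i$, every trail is a path of $\mathcal G$ with $1\le e\le k-1$ edges, extended at both ends. It contributes the factor $\gamma^{e+2}$ times the corresponding path moment. ∎

For (a), let $k=4r-2$. Take $z_l=l$ for $1\le l\le2r$, and set
$$\lambda_l=\sqrt{z_l},\qquad\alpha_l=\sqrt{|\omega_l|/z_l},\qquad\beta_l=\sqrt{|\omega_l|}\,/z_l .$$
Build one model from the odd indices and one from the even indices, with a common $\gamma$. Summing over the relevant parity,
$$M_t=M_t^i=\sum|\omega_l|z_l^{t-1},\qquad M_t^u=\sum|\omega_l|z_l^t .$$
The two scenarios agree on $M_t$ for $1\le t\le2r-1$, and on $M_t^u,M_t^i$ for $1\le t\le2r-2$. This covers all paths with at most $4r-3$ edges. Their targets $\gamma M_0$ differ by (5).

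For (b), let $k=2r-1$. Take $z_l=l$ for $1\le l\le r$, with the corresponding $\omega_l$, and use a single model with $\lambda_l=\sqrt{z_l}$. Compare the scenarios $\alpha_l=1$, $\beta_l=\pm\omega_l/\lambda_l^3$. They have the same $M_t^u$ and $M_t^i$, and both have $M_t=0$ for $1\le t\le r-1$. This covers all paths with at most $2r-2$ edges. By (5), their targets are nonzero and opposite.

In each case, Lemma 6 gives two scenarios of positive probability that are indistinguishable on $\mathcal E_k$. By (2) and Lemma 2, consistency is impossible unless $S_k\to\infty$. ∎
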